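\documentclass[10pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[sort]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\F}{\mathcal{F}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rad}{\widehat{\mathfrak{R}}_n}
\newcommand{\Rhat}{\widehat{R}_n}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Occam Complexity of Forecasters with Infinite Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much a forecaster with a recursively updated state can overfit
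a single time series. Rademacher complexity does not answer this question: a
moving-average forecaster with one free parameter has Rademacher complexity
$O(n^{-1/2})$, yet fits coin flips perfectly. The answer is an Occam factor
$V_n$, half the log-determinant of a Gram matrix of state gradients, evaluated
at the fitted parameter alone. For infinitely differentiable recursions, the
conditional risk exceeds the training error by at most $\sqrt{V_n/(2n)}+o(1)$,
with no assumption of mixing, stationarity or contraction. With finitely many
derivatives this is false, and we find the sharp correction. The penalty is
exact in two senses. In every smooth probability model, on data from its prior
predictive law, $V_n$ equals the overfitting plus a term which vanishes
whenever the Rademacher complexity of the states does. On every stationary
ergodic sequence over a finite alphabet, the best trade-off between training
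error and $V_n$ is a rate-distortion function. We also give a variant with
explicit constants, calculable in linear time.
\end{abstract}

\section{Introduction}

A risk bound turns training error into a guarantee by adding a penalty for the
flexibility of the model. For i.i.d.\ data the canonical penalty is the
Rademacher complexity \citep{BM}, which can be computed from the sample. One
would like the same for time series: a penalty which can be read off one
trajectory and involves no mixing coefficients. \citet{MS} posed this problem,
and stressed that a solution should cover forecasters with infinite memory,
such as moving averages and hidden Markov filters. These, like recurrent neural
networks, carry a state $S_t(\theta)$ which is updated after each observation.
The usual analyses either assume that the update is a contraction or pay for
its Lipschitz constant raised to the length of the series.

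\citet{MS} proposed that ordinary Rademacher complexity remains a valid
penalty. We begin by showing that it does not, even for i.i.d.\ data. We then
identify the penalty which is both valid and attained:
\[
V_n(\theta)=\frac12\log\det\Big(I+\sum_{t=1}^nJ_t^\top J_t\Big),
\qquad J_t=\frac{\partial S_t}{\partial\theta}.
\]
This has the form of the Occam factor in Laplace's approximation. In regular
models it is of order $\log n$. Here it may be of order $n$, the training error
may have exponentially many local minima, and no quadratic approximation is
available. We prove the following.
\begin{enumerate}
\item For every data source, $V_n(\theta)$ bounds the overfitting of all
$\theta$ at once (Thm.~\ref{thm:main}). If the update has $p$ parameters,
Lipschitz constant $L$ and $r$ bounded derivatives, the remainder is
$(p/r)\,n\log L+o(n)$. The coefficient $p/r$ is optimal
(Prop.~\ref{prop:whitney}).
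\item Every smooth probability model obeys a conservation law: $V_n$ is the sum
of the overfitting and the posterior uncertainty about the states, up to $o(n)$
(Thm.~\ref{thm:law}). Rademacher complexity controls the second term. When it
vanishes, the \emph{whole} of $V_n$ is overfitting.
\item For every stationary ergodic sequence over a finite alphabet and every
smooth loss, we find the exact limit of penalized training error
(Thm.~\ref{thm:frontier}). One-parameter models with Rademacher complexity
$O(n^{-1/2})$ approach that limit.
\end{enumerate}

\S\ref{sec:prelim} defines the models, the risk and the two complexities.
\S\ref{sec:results} gives the results above, a finite-sample bound with
explicit constants, and the geometric tools, which amount to a sequential
version of Sard's theorem. \S\ref{sec:discussion} compares with earlier work,
gives examples and an algorithm, and concludes.

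\section{Recurrent Forecasters, Risk, and Complexity}
\label{sec:prelim}

We first describe the forecasters and the risk to be bounded, and then the two
candidate penalties.

\paragraph{Notation} The observations $Y_t$ take values in a standard Borel
space and are adapted to a filtration $(\F_t)$. We write $Y_i^j$ for
$(Y_i,\ldots,Y_j)$. Nothing is assumed about their law unless we say so.
Vectors have the Euclidean norm $|\cdot|$, linear and multilinear maps have the
operator norm, and $\norm{g}_r=\max_{1\le i\le r}\sup\norm{D^ig}$. Throughout,
$n\ge2$, $r\ge2$ and $Q=[0,1]^p$.

\subsection{Recurrent Forecasters}

\begin{definition}[Recurrent model]
A {\bf recurrent model} has a parameter $\theta\in Q$ and states in $\R^k$,
\[
S_0=0,\qquad S_t=F_t(\theta,S_{t-1}).
\]
Its forecast of $Y_t$ is $G_t(x_t)$, where $x_t=x_t(\theta)=(\theta,S_t)$. The
maps $F_t$ and $G_t$ may depend measurably on $Y_1^{t-1}$. The model is
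{\bf $C^r$} if there are constants $K,L\ge1$ with $\norm{F_t}_r\le K$ and
$\norm{\partial_sF_t}\le L$ for all $t$ and all data. It is {\bf smooth} if it
is $C^r$ for every $r$, where $K$ may depend on $r$. The loss $\ell$ is
{\bf Lipschitz} if $x\mapsto\ell(y,G_t(x))$ is $K_0$-Lipschitz for all $t$, $y$
and all data.
\end{definition}

The map $F_1$ sets the initial state, which may thus be among the fitted
parameters. If the states stay in a bounded set, we may cut $F_t$ off outside
it. In particular, $\tanh$ networks with bounded inputs are smooth.

\subsection{Forecast Risk}

\begin{definition}[Training error and risk]
Let $P_t$ be the law of $Y_t$ given $\F_{t-1}$, and
$h_t(\theta)=\ell(Y_t,G_t(x_t(\theta)))$. The {\bf training error} and the
{\bf risk} are
\[
\Rhat(\theta)=\frac1n\sum_{t=1}^nh_t(\theta),\qquad
R_n(\theta)=\frac1n\sum_{t=1}^n\int\ell\big(y,G_t(x_t(\theta))\big)\,P_t(dy).
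\]
\end{definition}

The risk is the time average of the conditional forecasting risk of \citet{MS},
or equivalently the expected loss on their tangent sequence. Some conditioning
is unavoidable without mixing. A symmetric two-state Markov chain which rarely
switches usually produces a constant sample, on which a constant forecast has
no errors, although its unconditional error rate is $1/2$.

\subsection{Rademacher Complexity}

With $\xi_t$ independent fair signs, the {\bf empirical Rademacher complexity}
of real sequences $(h_t(\theta))_{t\le n}$ is
\[
\Rad=\E_\xi\sup_\theta\frac2n\sum_{t=1}^n\xi_th_t(\theta).
\]
It is small for one-parameter models with monotone states.

\begin{lemma}\label{lem:monotone}
Let $p=k=1$ and let each $S_t$ be monotone in $\theta$. If
$h_t(\theta)=c_t+\int v_t(u)\one\{S_t(\theta)>u\}\,du$ with $|v_t|\le v$, then
$\Rad\le2n^{-1/2}\int v$.
\end{lemma}
\begin{proof}
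Move the supremum inside the integral and fix $u$. Up to signs and additive
constants, which do not affect the expectation, the indicators are those of
nested half-lines. The supremum is then at most the largest partial sum of the
variables $\xi_tv_t(u)$ in some fixed order. By L\'evy's inequality its mean is
at most $\E|\sum_t\xi_tv_t(u)|\le v(u)\sqrt n$.
\end{proof}

\begin{proposition}\label{prop:ma}
Let the $Y_t$ be independent fair signs, $b\ge3$, and $\ell(y,a)=(1-ya)/2$.
Consider the moving-average recursion
\[
S_1=4\theta-2,\qquad S_{t+1}=b\,(Y_t-S_t),
\]
with forecast $a(S_t)$, where $a$ is smooth, non-decreasing, and equal to
$\operatorname{sign}(s)$ for $|s|\ge1/2$. Then $\Rad\le2/\sqrt n$, but
$\min_\theta\Rhat(\theta)=0$, while every $\theta$ has conditional and
unconditional risk $1/2$.
\end{proposition}
\begin{proof}
Each $S_t$ is affine in $\theta$, so Lem.~\ref{lem:monotone} applies with
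$v=a'/2$. The sequence $S_t=\sum_{j\ge0}(-1/b)^jY_{t+j}$ solves the recursion
and has $|S_t-Y_t|\le1/(b-1)\le1/2$. It therefore comes from some $\theta\in Q$
and makes no errors. Every fixed forecast of a fair sign has risk $1/2$.
\end{proof}

For $n>16$ this contradicts the main theorem of \citet{MS}.\footnote{In their
symmetrization, $\xi_t$ decides which of two tangent values enters the history.
Later terms then depend on $\xi_t$, and the last step of the proof treats them
as independent of it.} The mechanism is the binary search which makes
thresholds hard to learn online \citep{Littlestone}. Here the forecaster
carries out the search itself, by feeding on the data.

\subsection{Occam Complexity}

\begin{definition}[Occam complexity]
With $J_t=\partial S_t/\partial\theta$, the {\bf Occam complexity} of $\theta$
on the observed data is
$V_n(\theta)=\frac12\log\det(I_p+\sum_{t\le n}J_t^\top J_t)$.
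\end{definition}

If the gradients grow at most polynomially, then $V_n=O(\log n)$. In general,
$V_n/n$ is a finite-sample sum of positive Lyapunov exponents. To see this,
suppose that $S_1=\theta$ and that the Jacobians $\partial_sF_t$ along the
trajectory are bounded, stationary and ergodic, with exponents $\lambda_i$. By
Oseledets' theorem, the singular values of $J_n$ grow at the rates $\lambda_i$,
as do the lengths $|J_ne_i|$ for some orthonormal basis $(e_i)$. Keeping only
the term $t=n$ bounds $V_n$ below, and Hadamard's inequality in this basis
bounds it above. Hence $V_n/n\to\sum_i\max(\lambda_i,0)$. None of our results
needs such a limit to exist.

\section{Risk Bounds}
\label{sec:results}

We first prove that $V_n$ is a valid penalty. We then show that it is exact,
model by model and source by source, and give a version with explicit
constants. Proofs not given here are in the Appendix.

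\subsection{Occam Bounds}

In this subsection $C$ denotes constants which depend only on $p,k,r,K,L$, and
\begin{equation}\label{eq:En}
E_n=\frac pr\,n\log L+C\sqrt n\,\log n .
\end{equation}
For a smooth model we take the smallest value over $r$, so that $E_n=o(n)$. Our
principal result is an exponential inequality.

\begin{theorem}\label{thm:main}
Let the model be $C^r$ or smooth. Let $\zeta_t:Q\times\R^k\to\R$ be
$\F_t$-measurable, $K_0$-Lipschitz random functions with
$\E[e^{\zeta_t(x)}\mid\F_{t-1}]\le1$ for each $x$. Then
\[
\E\,\sup_{\theta\in Q}\exp\Big\{\sum_{t=1}^n\zeta_t(x_t(\theta))-V_n(\theta)\Big\}
\le e^{E_n+K_0}.
\]
\end{theorem}

\begin{corollary}\label{cor:risk}
Suppose also that the loss is Lipschitz with values in $[0,1]$. With
probability at least $1-\delta$, for all $\theta\in Q$,
\[
R_n(\theta)\le\Rhat(\theta)
+\sqrt{\frac{V_n(\theta)+E_n+\log(3n/\delta)}{2n}}+\frac{2K_0}n .
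\]
\end{corollary}

One might try to show that the parameters with nearly the same states as
$\theta$ fill a volume of about $e^{-V_n(\theta)}$. This is false. At a
critical point of $S_1$ in an unstable recursion, every $J_t$ can vanish while
that volume is exponentially small. What is true is that such points generate
few distinct trajectories, and that these can be found without seeing future
data.

\begin{lemma}[Tracking]\label{lem:track}
There are parameters $\vartheta_t$, each a measurable function of $Y_1^{t-1}$
and of an independent random seed $U$, with the following property. Put
\[
T_U=\big\{\theta:\ |x_t(\vartheta_t)-x_t(\theta)|\le1/n
\text{ for }1\le t\le n\big\}.
\]
For every data sequence and every $\theta\in Q$,
$\P_U(\theta\in T_U)\ge e^{-V_n(\theta)-E_n}$.
\end{lemma}

\begin{proof}
\emph{Charts.} Fix a block length $m$. We have $x_t=f_t(x_{t-1})$ with
$f_t(\theta,s)=(\theta,F_t(\theta,s))$. By the chain rule, a composition $f$ of
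at most $m$ consecutive maps $f_t$ has
\[
\norm{Df}\le(2+Km)L^m,\qquad\norm{f}_r\le C^m .
\]
(For the second bound, add one map at a time on the inside; the chain rule is
linear in the derivatives of the outer map.) Put $M=(3+Km)L^m$ and
$\epsilon=C_0^{-m}$, where the constant $C_0$ is large. In particular
$M\sqrt p\,\epsilon\le m^{-2}$. A {\bf chart of level $j$} is a $C^r$ map
$\phi:Q\to Q$ such that
\begin{equation}\label{eq:chart}
\norm{x_{jm}\circ\phi}_r\le\epsilon,\qquad
\norm{D(x_{im}\circ\phi)}\le\epsilon\quad(0\le i\le j).
\end{equation}
The homotheties onto $\lceil1/\epsilon\rceil^p$ equal subcubes of $Q$ are
charts of level $0$.

Given a chart $\phi$ of level $j$, let
$g=\epsilon^{-1}x_{(j+1)m}\circ\phi=\epsilon^{-1}f\circ(x_{jm}\circ\phi)$,
where $f$ is the next block of updates. In the expansion of $D^ig$, one term is
$\epsilon^{-1}Df\cdot D^i(x_{jm}\circ\phi)$, and every other term contains at
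least two derivatives of $x_{jm}\circ\phi$. So, for $C_0$ large,
\[
\norm{g}_r\le\norm{Df}+C\epsilon\norm{f}_r\le M .
\]
Lemma~\ref{lem:refine}(b) below now gives a probability distribution $w$ on
finitely many maps $\chi:Q\to Q$ with $\norm{D\chi}\le1$ and
$\norm{g\circ\chi}_r\le1$. Each $\phi\circ\chi$ is thus a chart of level $j+1$.
Moreover, every $u\in Q$ lies in the image of some $\chi$ with
\begin{equation}\label{eq:weight}
1/w(\chi)\le CM^{p/r}(\log M)^p\det\big(I+Dg(u)^\top Dg(u)\big)^{1/2}.
\end{equation}

\emph{The rule.} Take $m=\lceil\sqrt n\rceil$ and $b=\lfloor n/m\rfloor$. Using
the seed, draw $\phi_0$ uniformly from the homotheties above. Given $\phi_j$
with $j<b$, draw $\chi$ from $w$ and set $\phi_{j+1}=\phi_j\circ\chi$. The
chart $\phi_j$ depends on the data only through $f_1,\ldots,f_{jm}$, and so
only through $Y_1^{jm-1}$. We may therefore set $\vartheta_t=\phi_j(0)$ for
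$jm\le t<(j+1)m$. If $\theta$ lies in the image of every $\phi_j$, then
\eqref{eq:chart} gives
$|x_t(\vartheta_t)-x_t(\theta)|\le M\sqrt p\,\epsilon\le1/n$, so that
$\theta\in T_U$.

\emph{The probability.} Fix the data and $\theta$. Choose $\phi_0$ and $u_0$
with $\phi_0(u_0)=\theta$. Given $\phi_j(u_j)=\theta$, choose $\chi$ as in
\eqref{eq:weight} for the point $u_j$, and $u_{j+1}$ with $\chi(u_{j+1})=u_j$.
We bound below the probability that the rule draws this particular chain. Let
\[
B_i=Dx_{im}(\theta),\qquad\Sigma_j=\sum_{i=0}^jB_i^\top B_i,\qquad
W=\epsilon^{-1}D\phi_j(u_j),
\]
so that $\Sigma_0=I$ and $Dg(u_j)=B_{j+1}W$. By \eqref{eq:chart},
$W^\top\Sigma_jW\preceq(j+1)I$. This says that
$\norm{\Sigma_j^{1/2}W}^2\le j+1$, or equivalently that
$WW^\top\preceq(j+1)\Sigma_j^{-1}$. Using $\det(I+XY)=\det(I+YX)$ twice,
\begin{align*}
\det\big(I+Dg(u_j)^\top Dg(u_j)\big)
&\le\det\big(I+(j+1)B_{j+1}\Sigma_j^{-1}B_{j+1}^\top\big)\\
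&=\det\big(I_p+(j+1)\Sigma_j^{-1/2}B_{j+1}^\top B_{j+1}\Sigma_j^{-1/2}\big)
\le(j+1)^p\,\frac{\det\Sigma_{j+1}}{\det\Sigma_j}.
\end{align*}
The determinants telescope. Minus the logarithm of the probability of the chain
is therefore at most
\[
p\log\lceil1/\epsilon\rceil
+b\log\big(CM^{p/r}(\log M)^pn^{p/2}\big)+\tfrac12\log\det\Sigma_b .
\]
Finally, $\Sigma_b\preceq(b+1)(I+\sum_{t\le n}J_t^\top J_t)$, $bm\le n$ and
$b\le\sqrt n$. So the total is at most $V_n(\theta)+E_n$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main} and Cor.~\ref{cor:risk}]
For each value of the seed, $x_t(\vartheta_t)$ is $\F_{t-1}$-measurable, so
$Z_U=\exp\sum_t\zeta_t(x_t(\vartheta_t))$ has mean at most $1$. If
$\theta\in T_U$, then $\sum_t\zeta_t(x_t(\theta))\le\log Z_U+K_0$. By
Lem.~\ref{lem:track}, the supremum in the theorem is at most
$e^{E_n+K_0}\,\E_UZ_U$. Taking expectations proves the theorem.

Let $\Delta_U$ be the risk minus the training error of the forecasts
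$G_t(x_t(\vartheta_t))$. For each seed, the Azuma--Hoeffding inequality gives
$\P(\Delta_U>z)\le e^{-2nz^2}$. As $\Delta_U\le1$, integration gives
$\E\exp\{2n(\Delta_U)_+^2\}\le1+2n\le3n$. So with probability at least
$1-\delta$,
\begin{equation}\label{eq:good}
\E_U\exp\{2n(\Delta_U)_+^2\}\le3n/\delta .
\end{equation}
If $\theta\in T_U$, then $\Delta_U\ge R_n(\theta)-\Rhat(\theta)-2K_0/n$.
Restricting the average in \eqref{eq:good} to these seeds proves the corollary.
\end{proof}

The gradients must be those of the states. In Prop.~\ref{prop:ma}, the
gradients of all the forecasts vanish at the perfect fit. The dependence on $r$
is also necessary.

\begin{proposition}\label{prop:whitney}
For every $p$, $r$ and $L>2^r$, there is a $C^r$ model with constant $L$ such
that every sequence in $\{-1,1\}^p$ is forecast without error by some $\theta$
with $V_n(\theta)=0$ for all $n$. Consequently the coefficient $p/r$ in
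\eqref{eq:En} cannot be reduced in Thm.~\ref{thm:main}.
\end{proposition}

\subsection{Exactness for Every Model}

Suppose now that the forecasts are positive densities with respect to a fixed
measure and that $\ell$ is the logarithmic loss. Then $q_\theta=e^{-n\Rhat(\theta)}$
is a joint density for $Y_1^n$. Theorem~\ref{thm:main} says that, whatever the
source, $\log q_\theta$ is unlikely to exceed the true log-density by more than
$V_n(\theta)+o(n)$. We now show where the slack in this bound goes.

Let the data have density $\bar q=\int_Qq_\theta\,d\theta$, and fit the model
by drawing $\theta$ from the posterior $\Pi$ for the uniform prior. Let
$\mathcal B_\epsilon(\theta)$ be the closed $\epsilon$-ball about $\theta$ in
the metric $\max_{t\le n}|x_t(\theta)-x_t(\theta')|$. Define
\[
O_n=\log\frac{q_\theta(Y_1^n)}{\bar q(Y_1^n)},\qquad
H_n^\epsilon=-\log\Pi\big(\mathcal B_\epsilon(\theta)\big).
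\]
The {\bf overfitting} $O_n$ is the amount by which the fitted model appears to
beat the optimal forecaster for this source. The {\bf ambiguity} $H_n^\epsilon$
measures how uncertain the states remain once all the data are in.

\begin{theorem}[Conservation law]\label{thm:law}
Let the model be smooth, with Lipschitz logarithmic loss. For every $\gamma>0$,
every sufficiently small fixed $\epsilon>0$, and all large $n$,
\[
\P\big(\,|O_n+H_n^\epsilon-V_n(\theta)|>\gamma n\,\big)\le e^{-\gamma n/2}.
\]
\end{theorem}

\begin{proof}
By Markov's inequality, it is enough to show that
$\E\exp\{\pm(O_n+H_n^\epsilon-V_n)\}\le e^{\gamma n/4}$ for large $n$.

For the plus sign, let $q^U$ be the joint density formed from the forecasts
$G_t(x_t(\vartheta_t))$. It integrates to $1$ for each seed. By
Lem.~\ref{lem:track},
$q_\theta\,e^{-V_n(\theta)}\le e^{E_n+K_0}\,\E_U[q^U\one\{\theta\in T_U\}]$.
Hence, integrating over data sequences $y$,
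\[
\E\,e^{O_n+H_n^\epsilon-V_n}
=\int\!\!\int\frac{q_\theta(y)\,e^{-V_n(\theta)}}{\Pi(\mathcal B_\epsilon(\theta))}\,\Pi(d\theta)\,dy
\le e^{E_n+K_0}\,\E_U\int q^U(y)\int_{T_U}\frac{\Pi(d\theta)}{\Pi(\mathcal B_\epsilon(\theta))}\,dy .
\]
Once $2/n\le\epsilon$, we have $T_U\subset\mathcal B_\epsilon(\theta)$ for
every $\theta\in T_U$, so the inner integral is at most $1$. The whole is at
most $e^{E_n+K_0}=e^{o(n)}$.

For the minus sign, note that $\Pi$ has density $e^{O_n}$. By Fubini's theorem,
\begin{equation}\label{eq:volume}
\E\big[e^{V_n-O_n-H_n^\epsilon}\mid Y_1^n\big]
=\int_Qe^{V_n(\theta)}\,\Pi(\mathcal B_\epsilon(\theta))\,d\theta
\le\sup_{\theta'}\int_{\mathcal B_\epsilon(\theta')}e^{V_n(\theta)}\,d\theta .
\end{equation}
We bound this volume as \citet{Yomdin87} does. Use the charts \eqref{eq:chart}
with $r$ and $m$ fixed, $\epsilon=C_0^{-m}$ and $b=\lfloor n/m\rfloor$. For a
chart $\phi$, the set $\phi^{-1}(\mathcal B_\epsilon(\theta'))$ is mapped by
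the corresponding $g$ into a ball of radius $1$. So by
Lem.~\ref{lem:refine}(a) and induction, $\mathcal B_\epsilon(\theta')$ is
covered by the images of at most $\lceil1/\epsilon\rceil^p(CM^{p/r})^b$ charts
of level $b$. Such a chart has $\norm{D(x_t\circ\phi)}\le M\epsilon\le1$ for
$0\le t\le n$. The change of variables formula gives
\[
\int_{\phi(Q)}e^{V_n}\,d\theta\le
\int_Q\det\Big(D\phi^\top\big(I+\textstyle\sum_tJ_t^\top J_t\big)D\phi\Big)^{1/2}du
\le(n+1)^{p/2}.
\]
Choose first $r$ and then $m$ so large that $m^{-1}\log(CM^{p/r})<\gamma/4$.
Then \eqref{eq:volume} is at most $e^{\gamma n/4}$ for large $n$, uniformly in
the data. Decreasing $\epsilon$ only decreases \eqref{eq:volume}.
\end{proof}

\begin{corollary}\label{cor:null}
Suppose in addition that the states are uniformly bounded, and that the
empirical Rademacher complexity of each coordinate of $(S_t(\theta))_{t\le n}$
tends to $0$ in probability. Then $(O_n-V_n(\theta))/n\to0$ in probability.
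\end{corollary}

So a small Rademacher complexity gives no protection against exploding
gradients. It implies that the Occam bound is attained.

\subsection{Exactness for Every Stationary Sequence}

Next we fix the source and let the model vary. Let $(Y_t)_{t\in\mathbb Z}$ be
stationary and ergodic on a finite alphabet, with $\F_t$ generated by the
infinite past. Let forecasts lie in a compact convex subset $\mathcal A$ of a
Euclidean space, and let each $\ell(y,\cdot)$ be infinitely differentiable near
$\mathcal A$. For $\beta>0$, let $\mathcal Z$ be the convex hull of the vectors
$(e^{-\beta\ell(y,a)})_y$, $a\in\mathcal A$, and put
\[
\psi(P)=\min_{z\in\mathcal Z}\,-\frac1\beta\sum_yP(y)\log z_y,\qquad
\Psi_\beta=\E\,\psi(P_0).
\]
This is the familiar dual form of a rate-distortion problem. That is,
$\Psi_\beta$ is the least value of
$\E\ell(Y_0,A)+I(A;Y_0\mid\F_{-1})/\beta$ over random forecasts $A$ which may
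look at $Y_0$, where $I$ is mutual information.

\begin{theorem}\label{thm:frontier}
For a given model, write
$\mathcal M_n=\min_\theta\{\Rhat(\theta)+V_n(\theta)/(\beta n)\}$.
\begin{enumerate}
\item[(a)] Every smooth model with Lipschitz loss has
$\liminf_n\mathcal M_n\ge\Psi_\beta$ almost surely.
\item[(b)] For every $\gamma>0$, some smooth model with Lipschitz loss, $p=k=1$
and $\Rad=O(n^{-1/2})$ has $\limsup_n\mathcal M_n\le\Psi_\beta+\gamma$ almost
surely.
\end{enumerate}
\end{theorem}

One unit of Occam complexity thus buys as much training accuracy as one nat of
advance knowledge of the data.

It follows that the constant in Cor.~\ref{cor:risk} is optimal. For fair signs
and the loss of Prop.~\ref{prop:ma}, mixing the forecasts $\pm1$ equally gives
$\Psi_\beta\le\frac12-\beta^{-1}\log\cosh(\beta/2)=\frac12-\beta/8+O(\beta^3)$.
A bound $R_n\le\Rhat+c\sqrt{V_n/n}+o(1)$ for all smooth models would give
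$\mathcal M_n\ge\frac12-c^2\beta/4-o(1)$. Part (b), with $\beta\to0$, forces
$c^2\ge1/2$.

\subsection{Calculable Bounds}

The constant in \eqref{eq:En} is not explicit. We can remove it, together with
all global smoothness assumptions, by also charging for sensitivity to the
intermediate states. Let $A_t=\partial_sF_t(\theta,S_{t-1})$. Let $\mathbf J$
be the $nk\times nk$ block lower triangular matrix with identity diagonal and
$(t,s)$ block $A_t\cdots A_{s+1}$. For $0<\tau\le1$, put
\[
\Lambda_n(\theta)=\tfrac12\log\det\big(I+\tau^2\mathbf J^\top\mathbf J\big).
\]
Call $\theta$ {\bf $K$-regular} on the data if, for all $t\le n$, all $y$, and
all $\theta'\in Q$ and $u\in\R^k$ with $|\theta'-\theta|,|u|\le1/K$,
\begin{align*}
|F_t(\theta',S_{t-1}+u)-S_t-A_tu|&\le K(|\theta'-\theta|+|u|^2),\\
|\ell(y,G_t(\theta',S_t+u))-\ell(y,G_t(\theta,S_t))|&\le K(|\theta'-\theta|+|u|).
\end{align*}
This condition concerns only a small neighborhood of the fitted trajectory.

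\begin{theorem}\label{thm:calc}
Let the loss take values in $[0,1]$. Fix $K\ge1$ and $\tau\in(0,1]$, and put
$\kappa=\tau/(8Knk)$. With probability at least $1-\delta$, every $K$-regular
$\theta$ satisfies
\[
R_n(\theta)\le\Rhat(\theta)
+\sqrt{\frac{\Lambda_n(\theta)+p\log(\sqrt{pn}/\kappa^2)+\log(12n/\delta)}{2n}}
+\frac1{2n}.
\]
\end{theorem}

If the blocks of $\mathbf J$ have norm at most $n^c$, the choice
$\tau=n^{-c-1}k^{-1/2}$ gives $\Lambda_n\le1/2$. The penalty is then of order
$\sqrt{p\log(nkpK)/n}$, however unstable the model is at other parameters or in
other states.

\subsection{Necessary Geometric Inequalities}

We use two published facts about a polynomial map $P:Q\to\R^d$ of degree at
most $r$, with $d\ge p$. In this subsection $C$ depends only on $p$, $d$ and
$r$. It does not depend on the coefficients of $P$.

\begin{lemma}[Algebraic lemma; \citealp{Yomdin87,Gromov,Burguet08}]
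\label{lem:alg}
The preimage under $P$ of a closed unit cube is covered by the images of at
most $C$ maps $\chi:Q\to Q$ of class $C^r$, each with $\norm{\chi}_r\le1$ and
$\norm{P\circ\chi}_r\le1$.
\end{lemma}

\begin{lemma}[Quantitative Sard theorem; \citealp{Yomdin83,YC}]
\label{lem:sard}
Let $\sigma_1\ge\cdots\ge\sigma_p\ge1$, and let $s_1\ge\cdots\ge s_p$ denote
singular values. The image under $P$ of
$\{u\in Q:s_i(DP(u))\le\sigma_i\text{ for all }i\}$ is covered by at most
$C\sigma_1\cdots\sigma_p$ unit cubes.
\end{lemma}

Part (a) of the next lemma is Yomdin's. Part (b) is what the tracking argument
needs: one distribution which charges every point only for its own derivative.

\begin{lemma}\label{lem:refine}
Let $g:Q\to\R^d$ have $\norm{g}_r\le M$, where $M\ge2$. Call a $C^r$ map
$\chi:Q\to Q$ admissible if $\norm{D\chi}\le1$ and $\norm{g\circ\chi}_r\le1$.
\begin{enumerate}
\item[(a)] The preimage under $g$ of a ball of radius $1$ is covered by the
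images of at most $CM^{p/r}$ admissible maps.
\item[(b)] There is a probability distribution $w$ on finitely many admissible
maps such that every $u\in Q$ lies in the image of one which satisfies
\eqref{eq:weight}. It can be chosen measurably in $g$.
\end{enumerate}
\end{lemma}

\begin{proof}
Divide $Q$ into $N^p\le CM^{p/r}$ equal subcubes, where
$N=\lceil(2p^{r/2}M)^{1/r}\rceil$. Let $\alpha$ be the homothety of $Q$ onto
one of them. Then $\norm{D^r(g\circ\alpha)}\le p^{-r/2}/2$. By Taylor's
theorem, $g\circ\alpha=P+e$, where $P$ is a polynomial of degree less than $r$,
$\sup|e|\le1$ and $\norm{e}_r\le1$. There is room to take $P$ with rational
coefficients, and we take the first such $P$ in a fixed enumeration. The
choices below depend on $g$ only through these polynomials, which settles
measurability.

Given a unit cube, Lem.~\ref{lem:alg} covers its preimage under $P$ by at most
$C$ maps $\chi$. By the chain rule, $\norm{g\circ\alpha\circ\chi}_r\le C$.
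Subdividing the domain of each $\chi$ into $C$ subcubes and rescaling reduces
this bound to $1$. So the set $\alpha(P^{-1}(\text{cube}))$ is covered by at
most $C$ admissible maps. Part (a) follows, since $|g\circ\alpha-P|\le1$.

For (b), a \emph{profile} is a list $\sigma_1\ge\cdots\ge\sigma_p$ of powers of
two in $[1,4M]$. There are at most $C(\log M)^p$ profiles. For each subcube and
each profile, take the cubes of Lem.~\ref{lem:sard}, and for each cube take the
admissible maps just constructed. This gives at most $C\sigma_1\cdots\sigma_p$
maps, and we give each the weight $1/(\sigma_1\cdots\sigma_p)$. The total
weight over all subcubes and profiles is at most $CM^{p/r}(\log M)^p$. Let $w$
be the normalized weights.

Given $u=\alpha(v)$, let $\sigma_i$ be the least power of two which is at least
$\max\{1,s_i(DP(v))\}$. Since $s_i(DP(v))\le s_i(Dg(u))+1$, this is a profile,
and $\sigma_i\le2\sqrt2\,(1+s_i(Dg(u))^2)^{1/2}$. One of the maps for this
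subcube and profile covers $u$, and its weight satisfies \eqref{eq:weight}.
\end{proof}

\section{Discussion}
\label{sec:discussion}

We now place these results among earlier bounds, identify the ideas we have
borrowed, and work through some examples.

\subsection{Relationship with Existing Work}

\begin{table}[t]
\caption{Penalties for forecasters fitted to one trajectory. Constant factors
are omitted.}
\label{tab:compare}
\centering\small\smallskip
\begin{tabular}{llll}
\hline
Data & Forecaster & Reference & Penalty\\
\hline
$\beta$-mixing & Finite memory & \citet{MR} & Blocked Rademacher\\
Weakly dependent & Contraction & \citet{GGO} & Rademacher type\\
Signal plus noise & No feedback & \citet{MN} & Topological entropy\\
Arbitrary & Lipschitz & \citet{KM}, on a grid & $\sqrt{p\log L+p\log(n)/n}$\\
Arbitrary & $C^r$ & Cor.~\ref{cor:risk} & $\sqrt{V_n/n+(p/r)\log L}+o(1)$\\
Arbitrary & Locally regular & Thm.~\ref{thm:calc} & $\sqrt{(\Lambda_n+p\log n)/n}$\\
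\hline
\end{tabular}
\end{table}

Table~\ref{tab:compare} summarizes the comparison. Most work on infinite memory
makes the forecaster forget. \citet{MSS} truncate the memory and assume mixing.
\citet{GGO} assume that the update is a contraction. \citet{BGKW} prove
consistency of maximum likelihood when the average logarithm of the update's
Lipschitz constant, taken over all states, is negative. We assume no
forgetting, and we measure what is lost without it.

Sequential complexities \citep{RST,KM} give valid bounds on our risk for all
sources, but they must be evaluated. A grid on the parameters gives an entropy
of about $pn\log L$, the same for every $\theta$, so the bound does not vanish
when $L>1$. Lemma~\ref{lem:track} can be read as a weighted sequential cover
which replaces $pn\log L$ by $V_n(\theta)+(p/r)n\log L$.

The closest statistical work is that of \citet{MN}, on models whose states do
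not depend on the data. They show that zero topological entropy is equivalent
to zero asymptotic Gaussian width, and that it prevents the fitting of noise.
Proposition~\ref{prop:ma} and Cor.~\ref{cor:null} show that feedback from the
data breaks this link.

Determinants like $V_n$ are classical in regular parametric models
\citep{CB,MacKay,Rissanen}, where they come from a quadratic expansion of the
likelihood. Theorem~\ref{thm:law} is a counterpart of the Clarke--Barron
formula at exponential scale, with the ambiguity as a new term. Our passage
from a randomized forecaster to a uniform bound is the PAC-Bayesian argument
\citep{McAllester}. Bounds using Jacobian norms measured on i.i.d.\ training
data appear in \citet{WM}.

In smooth dynamics, entropy is at most the sum of the positive Lyapunov
exponents \citep{Ruelle}, with equality for smooth invariant measures
\citep{Pesin}. Exponents also limit how far an invariant measure of a driven
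system can depend on future inputs \citep{AV}, and they fix the data rate
needed to stabilize a linear system \citep{NE}. These results suggested ours.
They concern invariant measures or linear maps, and need at most two
derivatives. Theorem~\ref{thm:main} concerns the gradients along one finite
trajectory chosen in hindsight, and Prop.~\ref{prop:whitney} shows that no
finite number of derivatives suffices to remove its remainder. The charts and
the bound on \eqref{eq:volume} are due to \citet{Yomdin87}, and were used to
bound entropy from below by \citet{Kozlovski} and \citet{Burguet20}. As far as
we know, weighting the charts by the quantitative Sard theorem, so that the
weights are causal and telescope to $V_n$, is new. The counterexample in
Prop.~\ref{prop:whitney} is in the tradition of \citet{Whitney}.

The link between prediction and rate-distortion theory is due to
\citet{WeissmanMerhav}. The recursion used for Thm.~\ref{thm:frontier}(b) is a
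smooth, context-dependent form of the posterior-matching code which
\citet{Shayevitz} built for memoryless sources.

\subsection{Examples and Algorithms}

Fix $0<c<1$. For $y=\pm1$, forecast $y$ with probability
$(1+cy\cos2\pi S_t)/2$, where
\[
S_1=\theta,\qquad S_{t+1}=S_t+\frac{cY_t}{2\pi}\sin2\pi S_t .
\]
Here $q_\theta=2^{-n}J_{n+1}(\theta)$ and $\int J_{n+1}\,d\theta=1$, so
$\bar q$ is the law of fair coin flips. The posterior density after $t-1$
observations is $J_t$, so $S_t$ is uniform, and Pinsker's inequality gives
$\E O_n\ge nc^2/4$. By Lem.~\ref{lem:monotone} and Cor.~\ref{cor:null},
$O_n=V_n+o_\P(n)$. This model overfits pure noise at a linear rate, although
$L=1+c$ can be arbitrarily close to $1$. At the other extreme, suppose that the
forecasts ignore $x_t$. Then $O_n=0$, all of $V_n$ is ambiguity, and
Thm.~\ref{thm:law} becomes a finite-time form of Pesin's formula.

For a $\tanh$ network with bounded weights and inputs, Cor.~\ref{cor:risk} says
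that any fit whose state gradients grow subexponentially along the training
path generalizes. The spectral norm of the recurrent weights may exceed $1$.
Theorem~\ref{thm:calc} also covers ReLU networks, with $1/K$ of the order of
the smallest distance from a pre-activation to its kink. Since $K$ enters
through a logarithm, polynomially small distances cost little.

To compute $\Lambda_n$, note that $I+\tau^2\mathbf J\mathbf J^\top$ is the
covariance of the observations in a linear Gaussian state-space model with
transitions $A_t$, state noise $\tau^2I$ and observation noise $I$. The Kalman
filter factors its determinant in $O(nk^3)$ operations, as in
Algorithm~\ref{alg:select}.

\begin{algorithm}[t]
\caption{Choosing among recurrent forecasters}
\label{alg:select}
\begin{algorithmic}
\STATE {\bfseries Input:} data $Y_1^n$, $N$ recurrent models, and $K,\tau,\delta$
fixed in advance
\FOR{each model}
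\STATE Fit $\theta$ by any method, and discard it unless it is $K$-regular.
\STATE Set $\Omega_1=\tau^2I$ and
$\Omega_t=A_t(I+\Omega_{t-1}^{-1})^{-1}A_t^\top+\tau^2I$ for $2\le t\le n$.
\STATE Set $\Lambda_n=\frac12\sum_t\log\det(I+\Omega_t)$.
\STATE Evaluate the bound of Thm.~\ref{thm:calc} at level $\delta/N$.
\ENDFOR
\STATE Return the fit with the smallest bound, together with that bound.
\end{algorithmic}
\end{algorithm}

\subsection{Conclusion}

Forecasters with infinite memory do admit a data-dependent risk bound without
mixing. The penalty is the Occam complexity of their states, and to leading
order it cannot be improved. Three limits should be kept in mind. Our risk is
conditional on the observed path. The equality in Thm.~\ref{thm:law} is for
data from the model's prior predictive law, although the upper bounds hold for
all data. Finally, the remainder for $V_n$ is only shown to be $o(n)$, and our
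explicit constants require $\Lambda_n$. We do not know whether analytic models
satisfy Thm.~\ref{thm:main} with a remainder of order $\log n$.

\appendix
\section{Additional Proofs}

\begin{proof}[Proof of Prop.~\ref{prop:whitney}]
Choose $\rho<1/2$ with $L\rho^r>1$. Form a Cantor set in $[0,1]$ by repeatedly
keeping the two end pieces of relative length $\rho$. Its points have addresses
$(y_j)\in\{-1,1\}^{\mathbb N}$. The intervals kept at stage $j$ are at least
$(1-2\rho)\rho^{j-1}$ apart. So there is a smooth function $e_j$ with values in
$[-1,1]$ and $\norm{e_j}_r=O(\rho^{-rj})$ which equals the digit $y_j$ near
each of these intervals. The series
\[
\omega=\sum_{j\ge1}(-1/L)^{j-1}e_j
\]
converges in $C^r$. At the point with address $(y_j)$ we have $\omega'=0$ and
$\omega=\sum_j(-1/L)^{j-1}y_j$.

Take the model of Prop.~\ref{prop:ma} with $b=L$ and $S_1=\omega(\theta)$. The
parameter whose address is the data sequence makes no errors, and all its $J_t$
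vanish. For general $p$, run $p$ copies side by side.

Now let the coordinates of the data be independent fair signs, and take
$\zeta_t(\theta,s)=\sum_{i\le p}\log(1+c\,Y_t^{(i)}a(s^{(i)}))$ with $0<c<1$.
The left side in Thm.~\ref{thm:main} is at least $(1+c)^{np}$. A remainder
$c'n\log L+o(n)$ therefore needs $c'\ge p\log(1+c)/\log L$. Let $c\uparrow1$
and $L\downarrow2^r$.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:null}]
By Thm.~\ref{thm:law}, it is enough to show that $H_n^\epsilon=o_\P(n)$ for
each fixed $\epsilon$. If $Q$ is partitioned into $N$ Borel sets of diameter at
most $\epsilon$ in the metric defining $\mathcal B_\epsilon$, then
\[
\E\big[e^{H_n^\epsilon}\mid Y_1^n\big]
=\int\frac{\Pi(d\theta)}{\Pi(\mathcal B_\epsilon(\theta))}\le N .
\]
So we need $\log N=o_\P(n)$. The coordinate $\theta$ contributes a constant
factor to $N$, and the $k$ state coordinates can be treated separately. The
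rest of the argument follows \citet{MN}.

Let $T\subset[-B,B]^n$ be the set of trajectories of one coordinate, and let
$\eta_t$ be independent standard Gaussians. Splitting $\eta_t$ at a level $c$
and using the contraction principle gives
\[
\frac1n\,\E_\eta\sup_{v\in T}\sum_t\eta_tv_t
\le\frac c2\,\Rad+B\,\E\big[|\eta_1|\one\{|\eta_1|>c\}\big].
\]
As $c$ is arbitrary, the left side is $o_\P(1)$. By Sudakov's inequality, for
each $\alpha>0$ the set $T$ is covered by $e^{o_\P(n)}$ Euclidean balls of
radius $\alpha\sqrt n$. Fix $\epsilon'>0$. A point of such a ball differs from
the center by more than $\epsilon'$ in at most $n(\alpha/\epsilon')^2$
coordinates. Record these coordinates, and their values to within $\epsilon'$.
This splits the part of $T$ in the ball into at most $e^{n\,c(\alpha)}$ sets of
sup-norm diameter at most $2\epsilon'$, where $c(\alpha)\to0$ as $\alpha\to0$.
Since $\alpha$ and $\epsilon'$ are arbitrary, $\log N=o_\P(n)$.
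\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:frontier}]
The set $\mathcal Z$ is compact, convex and contained in the open positive
orthant, so $\psi$ is continuous. Let $z(P)$ be a measurable choice of
minimizer in its definition. First-order optimality gives
$\sum_yP(y)\,z_y/z(P)_y\le1$ for every $z\in\mathcal Z$.

(a) By this inequality, Thm.~\ref{thm:main} applies to
$\zeta_t(x)=-\beta\ell(Y_t,G_t(x))-\log z(P_t)_{Y_t}$. Markov's inequality at
level $n^{-2}$ and the Borel--Cantelli lemma give, almost surely,
\[
\beta n\,\mathcal M_n\ge-\sum_{t=1}^n\log z(P_t)_{Y_t}-o(n).
\]
By the ergodic theorem, the right side is $\beta n\Psi_\beta+o(n)$.

(b) Let $c_t=Y_{t-d}^{t-1}$, and let $P^c$ be the law of $Y_0$ given $c_0=c$
(arbitrary if $c$ has probability zero). By martingale convergence, we can fix
$d$ with $\E\psi(P^{c_0})\le\Psi_\beta+\gamma/2$. In the model, observations
before time $1$ are replaced by a fixed symbol, which affects only $d$ terms.

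Each $z(P^c)$ is a finite convex combination of vectors
$(e^{-\beta\ell(y,a)})_y$. Let $a_c:\R\to\mathcal A$ be a smooth curve of
period $1$ which rests at each of these forecasts for nearly the prescribed
fraction of time and moves quickly between them. We can arrange that
\[
Z_c(y):=\int_0^1e^{-\beta\ell(y,a_c(u))}\,du\ \ge\ e^{-\beta\gamma/2}\,z(P^c)_y
\qquad\text{for all }c,y .
\]
The model forecasts $a_{c_t}(S_t)$, where
\[
S_1=\theta,\qquad
S_{t+1}=\frac1{Z_{c_t}(Y_t)}\int_0^{S_t}e^{-\beta\ell(Y_t,a_{c_t}(u))}\,du .
\]
It is smooth and its loss is Lipschitz. Each $S_t$ is an increasing bijection
of $[0,1]$, so Lem.~\ref{lem:monotone} gives $\Rad=O(n^{-1/2})$. Also $J_t>0$
and $\int_0^1J_t\,d\theta=1$.

Since $e^{V_n}\le1+\sum_{t\le n}J_t$, we have
$\int e^{V_n}d\theta\le n+1=(n+1)\int J_{n+1}\,d\theta$. So some $\theta$ has
$e^{V_n(\theta)}\le(n+1)J_{n+1}(\theta)$. By the chain rule,
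$J_{n+1}(\theta)=e^{-\beta n\Rhat(\theta)}/\prod_{t\le n}Z_{c_t}(Y_t)$. Hence,
for every data sequence,
\[
\beta n\,\mathcal M_n\le-\sum_{t=1}^n\log Z_{c_t}(Y_t)+\log(n+1).
\]
By the ergodic theorem,
$\limsup\mathcal M_n\le\E\psi(P^{c_0})+\gamma/2\le\Psi_\beta+\gamma$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:calc}]
Put $N=nk$, $\rho=\kappa^2/\sqrt n$ and $\eta=\kappa\tau/\sqrt{2N}$. The seed
$U$ now consists of a point $\theta'$, uniform on a $\rho$-net of $Q$ with at
most $(\sqrt p/\rho)^p$ points, and an independent vector
$w=(w_1,\ldots,w_n)\sim\mathcal N(0,\eta^2I_N)$. Run the perturbed recursion
\[
\widetilde S_0=0,\qquad\widetilde S_t=F_t(\theta',\widetilde S_{t-1})+w_t,
\]
and forecast $G_t(\theta',\widetilde S_t)$. As before, \eqref{eq:good} holds
with probability at least $1-\delta$.

Fix the data, a $K$-regular $\theta$, and a net point $\theta'$ within $\rho$
of it. Let $u_t=\widetilde S_t-S_t$, so that
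\[
w_t=u_t+S_t-F_t(\theta',S_{t-1}+u_{t-1}).
\]
The map $u\mapsto w$ is a triangular shear, and so is a bijection of $\R^N$
which preserves volume. Let $(Du)_t=u_t-A_tu_{t-1}$, with $u_0=0$. Then
$D=\mathbf J^{-1}$ and $\det D=1$, so
$\det(D^\top D+\tau^2I)=e^{2\Lambda_n}$. Consider the ellipsoid
\[
\mathcal E=\{u:|Du|^2+\tau^2|u|^2\le2N\eta^2\}.
\]
On it, $|u|\le\kappa$ and $|Du|\le\kappa\tau$. Regularity gives
$|w-Du|\le K(\sqrt n\rho+|u|^2)\le2K\kappa^2=\kappa\tau/(4N)$. Therefore
$|w|^2\le|Du|^2+\frac98\eta^2$, and
\begin{align*}
\P_w(u\in\mathcal E)
&\ge e^{-9/16}\int_{\mathcal E}(2\pi\eta^2)^{-N/2}
\exp\Big\{-\frac{|Du|^2+\tau^2|u|^2}{2\eta^2}\Big\}\,du\\
&=e^{-9/16}\,e^{-\Lambda_n}\,\P(\chi^2_N\le2N)\ \ge\ \tfrac14e^{-\Lambda_n},
\end{align*}
where the last step is Markov's inequality.

So with probability at least $\frac14e^{-\Lambda_n}(\rho/\sqrt p)^p$, the seed
selects this $\theta'$ and has $u\in\mathcal E$. For such a seed, the total
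training loss and the total risk each differ from those of $\theta$ by at most
$K(n\rho+\sqrt n\,\kappa)\le1/4$. Thus
$\Delta_U\ge R_n(\theta)-\Rhat(\theta)-1/(2n)$. Restricting the average in
\eqref{eq:good} to these seeds gives the result.
\end{proof}

\end{document}
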